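\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\tO}{\widetilde O}
\newcommand{\Fa}{\mathrm F}
\newcommand{\Sl}{\mathrm S}

\title{The Speed of Projection Heads:\\ Reverse Diffusion, Polynomial Codes, and Linear Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backbone pretrained through a nonlinear projection head is evaluated with linear probes, although nothing in the loss asks for a linear code. We determine which code training selects in a model with an unconstrained backbone, a wide kernel-regime head of any depth, and a whitened invariance objective. We solve the joint gradient flow exactly in the limit of large representation dimension. Starting from a weak generic signal and a head with zero output, the loss goes to zero and the backbone stores image content in polynomials of a single degree $q^*$. This is the largest $q$ for which the head relaxes degree-$q$ functions at a rate above $(q-1)^2$, in units of the backbone's learning rate. Probes of degree $q^*$ recover all of the content and probes of lower degree recover none. Linear probing therefore succeeds below a sharp critical head speed and fails above it. The mechanism is that an equilibrated head runs the heat equation backward while conserving the distribution of the representation. A fast head does shield the backbone, but above the critical speed the shielding is total: pretraining leaves the linear-probe risk of every downstream task unchanged.
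\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) trains a backbone through a multilayer perceptron (MLP), removes this projection head, and fits a linear probe to the backbone representation $z\in\R^d$ \citep{simclr,bordes}. The objective does not explain why this works. It sees $z$ only through a nonlinear map, so it is equally satisfied whether an attribute of the image is stored along a direction or in the value of a cubic polynomial. In the second case, discarding the head discards the decoder. Which code does training choose?

\citet{chaudhry} describes the head as a geometric buffer that absorbs the demands of the loss and protects the linear separability of the backbone. That account assumes timescale separation, meaning that the head equilibrates while the backbone barely moves, and it recommends heads that are both expressive and fast. Its conditioning theorems show that suitable heads exist. The dynamics of training are left as an open problem.

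We solve these dynamics for gradient flow in a high-dimensional model, with the relative speed of the head as a parameter. The infinite-dimensional nonlinear flow reduces to a finite system of ordinary differential equations (Theorem~\ref{thm:limit}). Under timescale separation the solution is a backward heat flow that conserves the law of $z$ (Theorem~\ref{thm:reverse}). Our main result, Theorem~\ref{thm:select}, identifies the code that is learned. If $\beta_q$ is the rate at which the head relaxes functions of degree $q$, the backbone stores content in degree
\[
q^*=\max\{q\ge1:\ \beta_q>(q-1)^2\}.
\]

This explains both the success of linear probing and its limits. In high dimension an MLP relaxes quadratic functions about $d$ times more slowly than linear ones. Over a wide range of speeds, a universal head therefore teaches the backbone a linear code. Once $\beta_2$ exceeds $1$, the same architecture reaches the same zero loss with a code that linear probes cannot see. If the head starts from a random function of order one, the failure comes earlier, once the linear part of the head equilibrates (Theorem~\ref{thm:random}). Making the head faster can thus remove the whole benefit of pretraining for linear probes.

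\subsection{Related Work}

The closest dynamical theories of heads in SSL use a linear head or predictor \citep{tian,wenli}. \citet{tang} show that an optimal linear predictor conserves the second moments of the representation. \citet{peira} analyze arbitrary square-integrable encoders under an optimal regularized linear predictor. We use the same function-space model of the backbone, known in supervised learning as unconstrained features \citep{mixon}. Our head is nonlinear, and we prove its equilibration instead of assuming it. \citet{xue} explain the benefit of the head through layerwise feature weighting, which concerns how strongly features are represented and not the degree of their code.

Explanations of linear representations commonly rest on a readout that is linear in the representation \citep{roeder,jiang}. \citet{yang} study how linear representations form during training, and \citet{leekondor} organize probes by polynomial degree. \citet{liu} map phases of representation learning against the learning rates of embeddings and decoder, and find that a fast decoder leads to memorization. This is the closest empirical precedent for our result. \citet{ren} relate the training of a task head to the amount of feature adaptation. Our effect occurs in the population limit, where the head cannot fit the task alone and the backbone must learn. To our knowledge, the degree selection rule and the exact solution behind it are new.

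Fast outer layers have been analyzed for linear readouts \citep{barboni} and for a nonparametric link on top of a linear map \citep{bietti}. Kernel methods on \emph{fixed} high-dimensional inputs are known to learn one polynomial degree at a time \citep{ghorbani,ghosh}. Here the inputs of the kernel are themselves trained. Our proofs borrow two ideas: dimension-free bounds on transported densities \citep{cruzeiro}, and the near-Gaussianity of Laplace eigenfunctions whose gradient norms concentrate \citep{meckes}.

\section{Problem Setup and Notation}

Let $\Z=\{z\in\R^d:|z|^2=d\}$, with uniform probability measure $\sigma$. Gradients, Hessians and the Laplacian $\Delta$ are taken on $\Z$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\sigma)$. A view is drawn by sampling an image $x$ and then an augmentation. The symbol $\E$ averages over both, and $\E_x$ averages over the views of one image.

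The backbone assigns a point $z\in\Z$ to each view, and the head is a map $h:\Z\to\R^k$ with Jacobian $J_h$. A memory bank assigns a code $y\in\R^k$ to each image, subject to $\E y=0$ and $\E yy^\top=I_k$. All three are trained on
\[
\mathcal L=\tfrac12\E|\rho|^2,\qquad \rho=y-h(z).
\]
The loss can vanish exactly when $h(z)$ is whitened and invariant to augmentation. Per-image codes of this kind appear in \citet{wu}, \citet{nat} and \citet{simsiam}.

The head is trained with a dot-product kernel $\kappa(z\cdot z'/d)$, such as the tangent kernel of a wide MLP \citep{jacot}. Gradient flow with learning rates $1$, $\alpha$ and $\tau\ge0$ is
\begin{equation}\label{eq:flow}
\dot z=J_h(z)^\top\rho,\qquad
\dot h(z')=\alpha\,\E[\rho\,\kappa(z\cdot z'/d)],\qquad
\dot y=\tau(\mu-Sy).
\end{equation}
Here $\mu=\E_xh(z)-\E h(z)$ and $S=\frac12\E[\mu y^\top+y\mu^\top]$, so that $\dot y$ is the descent direction projected onto the constraints. We call the initial code $y_0$ the \emph{content} of the image.

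\begin{definition}[Probe Score]
The score of degree-$j$ probes at time $t$ is
\[
R^2_{j,d}(t)=1-\frac1k\min_p\E|y_0-p(z_t)|^2,
\]
where $p$ ranges over all polynomial maps of degree at most $j$. Linear probing is the case $j=1$.
\end{definition}

\subsection{Motivating Intuition: A Fully Equilibrated Head}

The following formal calculation is not used in the proofs. Take $k=1$, $\tau=0$ and $z_0\sim\sigma$, and suppose that $h(z)=\E[y\mid z]$ at all times. Then $\E[\dot z\mid z]=0$, so the law of $z$ never changes. The continuity equation gives
\[
\partial_th=-\operatorname{div}\big(\operatorname{Var}(y\mid z)\,\nabla h\big).
\]
This is a heat equation run backward. It amplifies high degrees faster than low ones, without bound, and it is ill posed. Timescale separation therefore cannot be taken literally for a universal head. We should expect the outcome to depend on the highest degree that the head can track.

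\subsection{Relaxation Rates and Initialization}

Let $V_q$ be the space of spherical harmonics of degree $q$. On $V_q$, the operator $-\Delta$ has eigenvalue $\lambda_q=q+O(1/d)$ and the kernel has eigenvalue $\kappa_q\approx\kappa^{(q)}(0)d^{-q}$. We set $\alpha=\alpha_0d^{\,\omega}$ and define the \emph{relaxation rates}
\[
\beta_q=\lim_{d\to\infty}\alpha\kappa_q\in[0,\infty],\qquad Q=\min\{q:\beta_q<\infty\}\ge1 .
\]
Degrees below $Q$ are called \emph{fast}, and degrees above $Q$ have rate zero. If $\kappa$ is not a polynomial, then $Q=\lceil\omega\rceil$, and $\beta_Q>0$ exactly when $\omega$ is an integer.

The initial state is built from \emph{modes} $\psi_1,\dots,\psi_n:\Z\to\R^k$. The components $\psi_{il}$ of mode $i$ lie in $V_{q_i}$, where $q_i\ge1$, and all $nk$ components are orthonormal. Given $m^0,a^0\in\R^n$ with $|m^0|<1$, the initial joint law and head are
\begin{equation}\label{eq:init}
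z_0\sim\sigma,\qquad
y_0=\sum_im_i^0\psi_i(z_0)+\sqrt{1-|m^0|^2}\,\zeta,\qquad
h_0=\sum_ia_i^0\psi_i,
\end{equation}
where $\zeta\sim N(0,I_k)$ is independent of $z_0$. Images are indexed by their content, so $\E_x=\E[\,\cdot\mid y_0]$. The untrained backbone scatters the views of each image over the sphere, and $m^0$ measures the trace of content that it carries in each mode.

\textbf{Assumptions (informal).} The kernel is smooth, with positive Taylor coefficients up to its degree. This covers linear heads and wide GELU or Swish MLPs of any depth. The modes are delocalized, as randomly chosen modes are with high probability. The parameters $k,n,q_i,m^0,a^0,\kappa,\alpha_0,\omega,\tau$ are fixed as $d\to\infty$. Appendix~\ref{app:assumptions} states these conditions formally, and they are in force throughout.

\section{Exact Dynamics and Conditioning}

Put $D=\operatorname{diag}(q_1,\dots,q_n)$. The \emph{reduced system} for $m,a\in\R^n$ and $\Sigma\in\R^{n\times n}$ is
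\begin{equation}\label{eq:ode}
\begin{gathered}
\dot m=(1-a^\top m)Da,\qquad
\dot\Sigma=Dar^\top+ra^\top D,\qquad r:=m-\Sigma a,\\
r_i=0\ \text{ if }q_i<Q,\qquad \dot a_i=\beta_{q_i}r_i\ \text{ if }q_i\ge Q.
\end{gathered}
\end{equation}
It starts from $m=m^0$, $\Sigma=I$, and $a_i=a_i^0$ for $q_i\ge Q$. It has a unique global solution (Lemma~\ref{lem:gauss}). The vector $a$ holds the coefficients of the head, $m$ the covariances of the modes with the content, and $\Sigma$ the covariances among the modes. Write $\ell=1-2a^\top m+a^\top\Sigma a$. A subscript $\le j$ restricts to the modes of degree at most $j$.

\begin{theorem}[Exact High-Dimensional Limit]\label{thm:limit}
For every $t>0$, the flow \eqref{eq:flow} satisfies the following as $d\to\infty$.
\begin{enumerate}
\item \textbf{Loss:} $\mathcal L_t\to\frac k2\ell(t)$ and $\E|y_t-y_0|^2\to0$.
\item \textbf{Probes:} For every $j\ge1$, $R^2_{j,d}(t)\to R_j^2(t):=m_{\le j}^\top\Sigma_{\le j}^{-1}m_{\le j}$.
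\item \textbf{Conditioning:}
\[
\int_0^t\E\Big[\big\|J_hJ_h^\top-(a^\top Da)I_k\big\|_{\rm op}
+\big\|\textstyle\sum_l\rho_l\nabla^2h_l\big\|_{\rm op}\Big]\,ds\to0 .
\]
\item \textbf{Distribution:} If $\Sigma(t)=I$, then $\E f(z_t)-\int f\,d\sigma\to0$ uniformly over $1$-Lipschitz $f$ with $|f|\le1$.
\item \textbf{Linear features:}
\[
\limsup_{d\to\infty}\ \sup_{|v|=1}\big(\E|v\cdot(z_t-z_0)|^2\big)^{1/2}
\le k\sum_{i:q_i=1}\int_0^t|a_i|\sqrt\ell\,ds .
\]
\end{enumerate}
\end{theorem}

The theorem is not a linearization. It covers the whole decrease of the loss, during which the views of each image concentrate near a level set of the head. The head has infinitely many other directions available, and an unbounded number of them relax at diverging rates. The proof shows that none of them is excited.

The effective Hessian of \citet{chaudhry} is here $J_h^\top J_h-\sum_l\rho_l\nabla^2h_l$, a pullback metric plus an interaction term. By part~3, the interaction term vanishes in operator norm. The pullback metric is isotropic on its active subspace, with one eigenvalue $a^\top Da$ shared by almost all views. That paper shows that some head is isotropic along a prescribed trajectory. For our isotropic loss and initialization, the trained head has this property, however nonlinear it becomes.

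\section{Timescale Separation: Reverse Diffusion without Collapse}

Suppose that $\beta_Q=0$, so that every degree is either fast or frozen. The reduced system then gives a rigorous form of the backward heat equation.

\begin{theorem}[Reverse Diffusion]\label{thm:reverse}
Let $\beta_Q=0$ and $\theta(t)=\int_0^t\ell\,ds$. Every fast mode satisfies
\begin{equation}\label{eq:reverse}
a_i(t)=m_i^0\,e^{q_i\theta(t)} .
\end{equation}
Suppose also that $a_i^0=0$ whenever $q_i\ge Q$, and that $m_i^0\ne0$ for some fast mode. Then:
\begin{enumerate}
\item \textbf{The head becomes invariant:} $\ell\to0$ exponentially, and $\theta$ increases to the root $\theta_*$ of $\sum_{q_i<Q}(m_i^0)^2e^{2q_i\theta}=1$. For $j<Q$,
\[
R_j^2(\infty)=\sum_{q_i\le j}(m_i^0)^2e^{2q_i\theta_*}.
\]
\item \textbf{The backbone keeps its law:} If all modes are fast, then $\Sigma\equiv I$. Hence $z_t$ remains asymptotically uniform in the sense of Theorem~\ref{thm:limit}.
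\end{enumerate}
\end{theorem}

Part~2 rules out dimensional collapse and clustering of the backbone, although the objective constrains only the memory bank. It is a nonlinear counterpart of the second-moment conservation of \citet{tang}. Individual views do move: the modes are Lipschitz and their covariance with the content changes by order one. Training rearranges the views within a fixed distribution.

Part~1 describes a competition between degrees. Suppose that a linear and a quadratic mode each initially explain $10^{-4}$ of the variance of the content. If only degree one is fast, the final linear score is $1$. If degree two is also fast, then $e^{2\theta_*}\approx99.5$ and the final linear score is about $0.01$. The final loss is zero in both cases.

\section{Linear Probes and the Guillotine Effect}

\subsection{The Speed of the Head Selects the Code}

We now allow any value of $\beta_Q$, including the regime where the head and the backbone evolve on the same timescale. The untrained backbone has a weak signal in each degree, in arbitrary fixed proportions.

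\begin{theorem}[Degree Selection]\label{thm:select}
Let $q_i=i$ for $1\le i\le n$, where $n\ge Q$. Let $a^0=0$ and $m^0=\epsilon b$ with all $b_i\ne0$. Assume $\beta_Q\ne(Q-1)^2$, and put
\[
q^*=\max\{q\ge1:\ \beta_q>(q-1)^2\}.
\]
For all small $\epsilon>0$, $\ell(t)\to0$ exponentially and the limits $R_j^2(\infty)$ exist. Moreover,
\[
\lim_{\epsilon\to0}R_j^2(\infty)=
\begin{cases}0,&j<q^*,\\ 1,&j\ge q^*.\end{cases}
\]
If $q^*<Q$, the final eigenvalue $a^\top Da$ of the pullback metric tends to $q^*$ as $\epsilon\to0$.
\end{theorem}

A linear head has $q^*=1$ whenever $\omega\ge1$. For an MLP head, degree $q\ge2$ takes over at $\alpha\sim(q-1)^2d^q/\kappa^{(q)}(0)$. The first three phases are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Head speed & Final loss & Code degree & Linear score\\
\midrule
$d\lesssim\alpha<d^2/\kappa''(0)$ & $0$ & $1$ & $1$\\
$d^2/\kappa''(0)<\alpha<4d^3/\kappa'''(0)$ & $0$ & $2$ & $0$\\
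$4d^3/\kappa'''(0)<\alpha<9d^4/\kappa^{(4)}(0)$ & $0$ & $3$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Depth and activation enter each threshold through a single Taylor coefficient. The thresholds do not depend on $b$, so a large fixed initial advantage does not save the linear code. Above the first threshold, the usual ordering of layers is reversed for the content: it is linearly decodable after the head and not before it. The final loss gives no warning, but the pullback metric reports the degree without labels when $q^*<Q$.

\subsection{Random Heads Fail Earlier}

A randomly initialized MLP starts with components in many degrees. A fast head erases its low-degree components, which are noise, before the backbone can respond to them. The backbone then fits the content through the components that remain.

\begin{theorem}[Random Initial Heads]\label{thm:random}
Let $\beta_Q=0$ and $\nu:=\sum_{q_i\ge Q}q_i(a_i^0)^2>0$. Then $\ell(t)\le\ell(0)e^{-2\nu t}$.
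\begin{enumerate}
\item \textbf{Fast heads give a bounded gain:} If $Q\ge2$, then with $\Lambda=(1+\sqrt\nu)^2/\nu$,
\[
\sup_tR_1^2(t)\le\big(1+\Lambda e^{\Lambda/2}\big)^2R_1^2(0).
\]
\item \textbf{Slow heads create a linear signal:} If $Q=1$, $m^0=0$, and $a_i^0\neq0$ for some linear mode, then $\liminf_{t\to\infty}R_1^2(t)>0$.
\end{enumerate}
\end{theorem}

Part~1 holds even when the initial signal is purely linear. From a backbone with no signal, the same initial head yields a positive linear score if it is slow and a zero score if it is fast.

\subsection{Shielding Can Be Total}

\begin{corollary}[Total Shielding]\label{cor:shield}
In Theorem~\ref{thm:select} with $q^*\ge2$, and in part~1 of Theorem~\ref{thm:random} with $m^0=\epsilon b$,
\[
\lim_{\epsilon\to0}\ \sup_{t}\ \limsup_{d\to\infty}\ \sup_{|v|=1}\E|v\cdot(z_t-z_0)|^2=0 .
\]
In the same limit, the least-squares risks of the best linear probes on $z_t$ and on $z_0$ agree, uniformly over all downstream labels of unit variance.
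\end{corollary}

The label may depend on the image, on the augmentation, or on both. This confirms the buffer picture in its strongest form, since the head becomes invariant and no linear feature of the backbone is damaged. It also shows the cost, since no linear feature is improved.

\section{Discussion and Conclusion}

In this model the speed of a nonlinear head determines the form in which the backbone stores what it learns. Linear probing works because the head is slow on nonlinear functions. Timescale separation is a separate condition for each degree, and only the lowest one is compatible with a linear code.

The results have a definite scope. They concern population gradient flow, an unconstrained backbone, a kernel-regime head, a fixed output dimension and the initialization \eqref{eq:init}. Limits are taken in the order $d\to\infty$, $t\to\infty$, $\epsilon\to0$. We report no experiments. The model does not account for the measured advantage of nonlinear over linear heads \citep{simclr}, so that advantage must come from something the model omits.

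\textbf{Future work.} A parametric backbone has its own preference among degrees, which should shift the thresholds. It remains open to treat such backbones, finite samples, InfoNCE and stop-gradient objectives, and output dimensions comparable to $d$.

\section*{Impact Statement}

This is a theoretical study. One practical implication is that the failure of a linear probe does not show that an attribute is absent from a representation.

\begin{thebibliography}{99}\small
\bibitem[Arbel et al.(2026)]{peira} M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
\bibitem[Barboni et al.(2025)]{barboni} R. Barboni, G. Peyr\'e, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. Preprint, 2025.
\bibitem[Beckner(1992)]{beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
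\bibitem[Bietti et al.(2023)]{bietti} A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. Preprint, 2023.
\bibitem[Bojanowski and Joulin(2017)]{nat} P. Bojanowski, A. Joulin. Unsupervised learning by predicting noise. \emph{ICML}, 2017.
\bibitem[Bordes et al.(2023)]{bordes} F. Bordes et al. Guillotine regularization. \emph{TMLR}, 2023.
\bibitem[Chaudhry(2026)]{chaudhry} F. Chaudhry. The geometry of projection heads: Conditioning, invariance, and collapse. \emph{ICML}, 2026. arXiv:2605.17180.
\bibitem[Chen et al.(2020)]{simclr} T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[Chen and He(2021)]{simsiam} X. Chen, K. He. Exploring simple Siamese representation learning. \emph{CVPR}, 2021.
\bibitem[Cruzeiro(1983)]{cruzeiro} A. B. Cruzeiro. \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires. \emph{J. Funct. Anal.}, 1983.
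\bibitem[Ghorbani et al.(2021)]{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
\bibitem[Ghosh et al.(2022)]{ghosh} N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. \emph{ICLR}, 2022.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. \emph{NeurIPS}, 2018.
\bibitem[Jiang et al.(2024)]{jiang} Y. Jiang et al. On the origins of linear representations in large language models. \emph{ICML}, 2024.
\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[Lee and Kondor(2026)]{leekondor} S. H. Lee, R. Kondor. Deep minds and shallow probes. arXiv:2605.11448, 2026.
\bibitem[Liu et al.(2022)]{liu} Z. Liu et al. Towards understanding grokking: An effective theory of representation learning. \emph{NeurIPS}, 2022.
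\bibitem[Meckes(2009)]{meckes} E. Meckes. On the approximate normality of eigenfunctions of the Laplacian. \emph{Trans. AMS}, 2009.
\bibitem[Mixon et al.(2020)]{mixon} D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. Preprint, 2020.
\bibitem[Ren et al.(2023)]{ren} Y. Ren et al. How to prepare your task head for finetuning. \emph{ICLR}, 2023. arXiv:2302.05779.
\bibitem[Roeder et al.(2021)]{roeder} G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. \emph{ICML}, 2021.
\bibitem[Tang et al.(2023)]{tang} Y. Tang et al. Understanding self-predictive learning for reinforcement learning. \emph{ICML}, 2023.
\bibitem[Tian et al.(2021)]{tian} Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. \emph{ICML}, 2021.
\bibitem[Wen and Li(2022)]{wenli} Z. Wen, Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. \emph{NeurIPS}, 2022.
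\bibitem[Wu et al.(2018)]{wu} Z. Wu, Y. Xiong, S. Yu, D. Lin. Unsupervised feature learning via non-parametric instance discrimination. \emph{CVPR}, 2018.
\bibitem[Xue et al.(2024)]{xue} Y. Xue et al. Investigating the benefits of projection head for representation learning. \emph{ICLR}, 2024.
\bibitem[Yang et al.(2026)]{yang} W. W. Yang, A. M. Saxe, P. E. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.
\end{thebibliography}

\appendix

\section{Discussion of the Assumptions}\label{app:assumptions}

\subsection{List of Assumptions}

\begin{assumption}[Smooth Head]\label{as:kernel}
$\kappa(u)=\sum_{q\ge0}c_qu^q$, where $\sum_qq^2c_q<\infty$ and $c_q>0$ for all $q\le\deg\kappa$. Here $1\le\deg\kappa\le\infty$.
\end{assumption}

\begin{assumption}[Speeds]
$\alpha=\alpha_0d^{\,\omega}$ for fixed $\alpha_0,\omega>0$, and $\tau\ge0$ is fixed.
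\end{assumption}

\begin{assumption}[Delocalized Initialization]\label{as:init}
The initial state is \eqref{eq:init}, with $k,n,q_i,m^0,a^0$ fixed. There is a constant $K$ such that $\sup_\Z|\psi_{il}|\le K\sqrt d$ for all $i,l,d$.
\end{assumption}

\subsection{Validity and First Consequences}

\paragraph{Kernels.} On $\Z$, the tangent kernel of an infinitely wide MLP is a power series with nonnegative coefficients. They are all positive if the biases are Gaussian and the activation is not a polynomial. They satisfy $\sum q^2c_q<\infty$ if the activation is smooth with polynomially bounded derivatives. The proofs use only Assumption~\ref{as:kernel}.

The Funk--Hecke and Rodrigues formulas give $\kappa_q=\E\kappa^{(q)}(Y)/\prod_{i<q}(d+2i)$, where $Y$ is one coordinate of a uniform unit vector in $\R^{d+2q}$. Its odd moments vanish, and $\E Y^{2l}=\prod_{i<l}\frac{2i+1}{d+2q+2i}\le C_ql^{-q}/d$ for $l\ge1$. Hence
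\begin{equation}\label{eq:spectrum}
\kappa_q=\kappa^{(q)}(0)\,d^{-q}\,(1+O(1/d)).
\end{equation}
Let $\K$ be the reproducing kernel Hilbert space. Along a unit-speed great circle the kernel is $\kappa(\cos((s-s')/\sqrt d))$, which has four bounded continuous derivatives. Therefore
\begin{equation}\label{eq:rkhs}
\sup_\Z\big(|f|+|\nabla f|+\|\nabla^2f\|_{\rm op}\big)\le C\|f\|_\K .
\end{equation}

\paragraph{Random modes are delocalized.} Let $\psi$ be uniform on the unit sphere of $V_q$. For fixed $z$, the value $\psi(z)$ is $\sqrt{\dim V_q}$ times a coordinate of a uniform unit vector, so $\Pr(|\psi(z)|>s)\le2e^{-s^2/2}$. On each great circle $\psi$ is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality, stated below, $\sup|\psi|$ is at most twice its maximum over a net of angular radius $1/(2q)$. Such a net exists with $(Cq)^d$ points. A union bound shows that uniformly random orthonormal modes satisfy Assumption~\ref{as:init} with probability at least $1-e^{-d}$, for a suitable $K$.

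\paragraph{Existence and a priori bounds.} The flow \eqref{eq:flow} preserves the constraints on $y$ and satisfies $\dot{\mathcal L}\le-\|\dot h\|_\K^2/\alpha$. Thus $\E|\rho|^2$ and $S$ are bounded uniformly in $d$, and $\|h_t-h_0\|_\K^2\le\alpha t\mathcal L_0$. On bounded time intervals it follows that
\begin{equation}\label{eq:crude}
\sup_\Z\big(|h|+\|J_h\|_{\rm op}+\textstyle\sum_l\|\nabla^2h_l\|_{\rm op}\big)\le d^C,\qquad |y_t|\le d^C+C|y_0| .
\end{equation}
For fixed $d$, prescribe continuous paths for $h$, $\E h(z)$ and $S$. The equations for one image and its views then form a locally Lipschitz ODE in the supremum norm. Its solution depends on the prescribed paths with Lipschitz constant $te^{C_d(1+|y_0|)}$, which has all moments. Picard iteration on the paths gives a unique local solution, and the bounds above extend it to all times.

\section{Proofs of Results}

Fix a horizon $T$. Constants $C,c>0$ may depend on $T$, on the fixed parameters and on any fixed polynomial degree, but not on $d$. We write $X=\tO(\delta)$ if $(\E|X|^N)^{1/N}\le C_N\delta$ for every $N$, uniformly in $t\le T$. An event is \emph{negligible} if its probability is $O(d^{-N})$ for every $N$. A vector $X$ is \emph{subgaussian} if $\E e^{c|X|^2}\le C$. We use three classical facts.
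\begin{itemize}
\item Hypercontractivity \citep{beckner}: $\|p\|_{L^N(\sigma)}\le(N-1)^{q/2}\|p\|$ for $p\in V_q$ and $N\ge2$.
\item Concentration \citep{ledoux}: if $f$ is $1$-Lipschitz on $\Z$, then $f-\int f\,d\sigma$ is subgaussian under $\sigma$, with absolute constants.
\item Bernstein's inequality: a trigonometric polynomial $f$ of degree $q$ satisfies $\sup|f'|\le q\sup|f|$.
\end{itemize}

\subsection{Auxiliary Lemmas}

Let $\Psi=(\psi_{il}):\Z\to\R^{nk}$, and let $\Gamma(z)$ be the Gram matrix of the gradients of its components. For a polynomial $p$, define
\[
p^*(z)=\sup_{z'\in\Z,\ |z'-z|\le1}\big(|p|+|\nabla p|+\|\nabla^2p\|_{\rm op}\big)(z'),
\]
summing over components if $p$ is vector valued.

\begin{lemma}[Dimension-Free Bounds]\label{lem:frame}
We have $|\nabla\psi_{il}|\le C$ and $\|\nabla^2\psi_{il}\|_{\rm op}\le Cd^{-1/2}$ everywhere, and $\nabla\psi_{il}:\Z\to\R^d$ is $Cd^{-1/2}$-Lipschitz. Under $\sigma$, the vector $\Psi$ is subgaussian, $\Gamma-D\otimes I_k=\tO(d^{-1/2})$, and $p^*=\tO(\|p\|)$ for all $p$ of bounded degree.
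\end{lemma}

\begin{proof}
Bernstein's inequality on great circles, which have radius $\sqrt d$, gives the first two bounds. The derivative of $\nabla\psi_{il}$ as a map into $\R^d$ has an additional normal part of size $|\nabla\psi_{il}|/\sqrt d$. This gives the Lipschitz bound. The entries of $\Gamma$ are therefore $Cd^{-1/2}$-Lipschitz. Their means are $\lambda_{q_i}\langle\psi_{il},\psi_{i'l'}\rangle$, so concentration gives the claims on $\Gamma$ and $\Psi$.

For the last claim we may take $p\in V_q$, extended to a homogeneous harmonic polynomial on $\R^d$. Each partial derivative $\partial_bp$ is homogeneous and harmonic, and $\sum_b\|\partial_bp\|^2=(\lambda_q+q^2/d)\|p\|^2$. By iteration, the Frobenius norm of each derivative tensor of $p$ is $O(\|p\|)$ in $L^2(\sigma)$. It is $\tO(\|p\|)$ by hypercontractivity and Minkowski's inequality. The finite Taylor expansion at $z$ bounds $p^*(z)$ by a constant times the sum of these norms at $z$.
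\end{proof}

\begin{lemma}[Gaussian Model]\label{lem:gauss}
System \eqref{eq:ode} has a unique global solution. Let $(y,\xi)\in\R\times\R^n$ be centered Gaussian at time zero, with $\E y^2=1$, $\E\xi y=m^0$ and $\E\xi\xi^\top=I$. Keep $y$ fixed and let $\dot\xi=Da\,\varrho$, where $\varrho=y-a^\top\xi$. Then $m=\E\xi y$, $\Sigma=\E\xi\xi^\top$, $r=\E\xi\varrho$ and $\ell=\E\varrho^2$. Moreover,
\begin{equation}\label{eq:dissipation}
\dot\ell=-2\ell\,a^\top Da-2\sum_{q_i\ge Q}\beta_{q_i}r_i^2,
\qquad
\E|\dot\xi|^2+\sum_{q_i\ge Q}\dot a_i^2\le-C\dot\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Fa$ index the fast modes and $\Sl$ the others. The condition $r_\Fa=0$ gives $\Sigma_{\Fa\Fa}\equiv I$ and $a_\Fa=m_\Fa-\Sigma_{\Fa\Sl}a_\Sl$. After this substitution, \eqref{eq:ode} is a polynomial ODE. Given the path $a$, the moments of the Gaussian model solve the same linear equations as $(m,\Sigma)$, so they coincide. The identity $\dot\varrho=-\dot a^\top\xi-(a^\top Da)\varrho$ gives the formula for $\dot\ell$. The inequality follows from $\E|\dot\xi|^2=|Da|^2\ell$. Since $\ell\ge0$, it prevents blow-up in finite time.
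\end{proof}

Let $\mathcal N_t$ be the joint law on $\R^k\times\R^{nk}$ of $k$ independent copies of this model, and let $B_t$ be its linear flow map. Since $|m^0|<1$ and $B_t$ is invertible, $\mathcal N_t$ is nondegenerate. Its density $W_t$ relative to the standard Gaussian is the exponential of a quadratic polynomial.

Define a \emph{comparison flow} on the sphere by
\[
\bar h_t=\sum_ia_i(t)\psi_i,\qquad
\bar\rho=y_0-\bar h(\bar z),\qquad
\dot{\bar z}=J_{\bar h}(\bar z)^\top\bar\rho,\qquad \bar z_0=z_0 .
\]
Put $U_t=(y_0,\Psi(\bar z_t))$. Let $w_t$ be the density of $(y_0,\bar z_t)$ relative to $\pi=N(0,I_k)\otimes\sigma$.

\begin{lemma}[Comparison Flow]\label{lem:compare}
Uniformly in $t\le T$:
\begin{enumerate}
\item[(a)] $U_0$ is subgaussian, $c|U_0|\le|U_t|\le C|U_0|$, and $|\log w_t(y,z)|\le C(1+|y|^2+|\Psi(z)|^2)$.
\item[(b)] A function that is $\tO(\delta)$ under $\pi$ is $\tO(\delta)$ when evaluated at $(y_0,\bar z_t)$. For $p$ of bounded degree, $\E|p(\bar z_t)|^2\ge c\|p\|^2$.
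\item[(c)] $U_t-B_tU_0=\tO(d^{-1/2})$ and $\log w_t(y_0,\bar z_t)-\log W_t(U_t)=\tO(d^{-1/2})$.
\item[(d)] $\E_x\bar h(\bar z_t)=(a^\top m)y_0+\tO(d^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subgaussianity follows from \eqref{eq:init} and Lemma~\ref{lem:frame}. We have
\begin{equation}\label{eq:psi}
\tfrac d{dt}\Psi(\bar z)=\Gamma(\bar z)(a\otimes\bar\rho).
\end{equation}
Since $\Gamma$ is bounded and $\bar\rho$ is linear in $U$, this gives $|\dot U|\le C|U|$ and the two-sided bound. By \eqref{eq:init}, $w_0(y,z)=W_0(y,\Psi(z))$. Liouville's formula gives
\begin{equation}\label{eq:liouville}
\tfrac d{dt}\log w_t(y_0,\bar z_t)
=-\operatorname{div}(J_{\bar h}^\top\bar\rho)
=\|J_{\bar h}\|_{\rm Frob}^2+\sum_i\lambda_{q_i}a_i\,\bar\rho\cdot\psi_i .
\end{equation}
The right side is $O(1+|U|^2)$, which proves the bound on $\log w_t$.

(b) By (a), $\int w_t^{1+\eta}d\pi=\E w_t^\eta\le C$ for a small $\eta>0$. H\"older's inequality gives the first claim. By hypercontractivity and the Paley--Zygmund inequality, $|p|\ge\|p\|/2$ on a set of measure at least some $c'>0$. By (a), $w_t\ge c$ outside a set of $\pi$-measure $c'/2$. This gives the lower bound.

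(c) By (b), $\Gamma(\bar z_t)-D\otimes I_k=\tO(d^{-1/2})$. Variation of constants in \eqref{eq:psi} gives the first claim. In the Gaussian model, the derivative of $\log W_t$ along trajectories is $k\,a^\top Da+\sum_iq_ia_i\,\varrho\cdot\xi_i$. Compare this with \eqref{eq:psi} and \eqref{eq:liouville}, using $|\nabla\log W_t(u)|\le C|u|$. The time derivative of $\log w_t(y_0,\bar z_t)-\log W_t(U_t)$ is at most
\[
C(1+|U_t|^2)\big(\|\Gamma(\bar z_t)-D\otimes I_k\|_{\rm op}+1/d\big)=\tO(d^{-1/2})
\]
in absolute value, and the difference starts at zero.

(d) Put $u=\sum_im_i^0\psi_i$ and $s^2=1-|m^0|^2$. Given $y_0$, the density of $z_0$ is proportional to $\exp(-|y_0-u|^2/2s^2)$. Integrate $-\Delta\psi_i=\lambda_{q_i}\psi_i$ by parts against this density and apply Lemma~\ref{lem:frame}. This gives
\[
\E_x\psi_i(z_0)=m_i^0\,\big(y_0-\E_xu(z_0)\big)/s^2+\tO(d^{-1/2}).
\]
Multiplying by $m_i^0$ and summing shows that $\E_xu(z_0)=|m^0|^2y_0+\tO(d^{-1/2})$. Hence $\E_x\psi_i(z_0)=m_i^0y_0+\tO(d^{-1/2})$, as in the Gaussian model. By (c), $\E_x\psi_i(\bar z_t)=m_i(t)y_0+\tO(d^{-1/2})$.
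\end{proof}

The next lemma closes the dynamics. It holds uniformly over all test harmonics, including those built from the modes themselves.

\begin{lemma}[No Leakage between Degrees]\label{lem:leak}
Fix $j\ge0$. Let $\varphi$ be a linear form on $\R^{k+nk}$ with bounded coefficients. Suppose that under $\mathcal N_t$ it is uncorrelated with every $\xi_{il}$ having $q_i<j$. Then for all $p\in V_j$,
\[
\E[\varphi(U_t)\,p(\bar z_t)]
=\sum_{i:q_i=j}\sum_l\E_{\mathcal N_t}[\varphi\,\xi_{il}]\,\langle\psi_{il},p\rangle+O(d^{-c})\|p\| .
\]
\end{lemma}

\begin{proof}
Take $\|p\|=1$. Let $\Omega=\sum_{i,l}q_i(\xi_{il}\partial_{il}-\partial_{il}^2)$. The normalized Hermite products $H_{\mathbf n}$ are its eigenfunctions, with eigenvalues $\operatorname{wt}(\mathbf n)=\sum_{i,l}q_i\mathbf n_{il}$. Let $\Pi_j$ be the Gaussian orthogonal projection onto weight $j$.

\textbf{Step 1: weight corresponds to degree.} We show that for $f\in C_c^\infty(\R^{nk})$,
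\begin{equation}\label{eq:transfer}
\langle f\circ\Psi,p\rangle=\langle(\Pi_jf)\circ\Psi,p\rangle+O(d^{-c})\|f\|_{C^2}.
\end{equation}
The chain rule gives $-\Delta(f\circ\Psi)=\sum\lambda_{q_i}\psi_{il}\,\partial_{il}f-\operatorname{tr}(\Gamma\,\partial^2f)$. Pair this with $p$ and use $-\Delta p=\lambda_jp$ and Lemma~\ref{lem:frame}. For every $f$ of finite $C^2$ norm we obtain
\begin{equation}\label{eq:intertwine}
\langle((\Omega-j)f)\circ\Psi,p\rangle=O(d^{-1/2})\|f\|_{C^2}.
\end{equation}
The left side is also $O(d^{-1/2})$ for each fixed polynomial $f$. In particular, $\langle H_{\mathbf n}\circ\Psi,p\rangle=O(d^{-1/2})$ when $\operatorname{wt}(\mathbf n)<j$.

Set $F(s)=\langle(e^{-s\Omega}f)\circ\Psi,p\rangle$. The Ornstein--Uhlenbeck semigroup $e^{-s\Omega}$ does not increase the $C^2$ norm. So \eqref{eq:intertwine} gives $F'=-jF+O(d^{-1/2})\|f\|_{C^2}$, and
\[
F(0)=e^{js}F(s)+O(se^{js}d^{-1/2})\|f\|_{C^2}.
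\]
Mehler's formula gives $\sum_{\mathbf n}e^{-2s_0\operatorname{wt}(\mathbf n)}H_{\mathbf n}(\xi)^2\le C\exp(e^{-2s_0}|\xi|^2)$. For a large constant $s_0$, the right side has bounded $\sigma$-integral at $\xi=\Psi$, since $\Psi$ is subgaussian. Let $s\ge s_0$. By Cauchy--Schwarz, the part of $e^{-s\Omega}f$ of weight above $j$, composed with $\Psi$, has norm at most $Ce^{-(j+1)s}\sup|f|$. Therefore
\[
F(0)=\langle(\Pi_jf)\circ\Psi,p\rangle+O\big(e^{-s}+se^{js}d^{-1/2}\big)\|f\|_{C^2}.
\]
Choosing $e^s=d^{1/(4j+4)}$ proves \eqref{eq:transfer}.

\textbf{Step 2: replacing the density.} Let $\chi$ be a smooth cutoff on $\R^{k+nk}$ that equals $1$ on $\{|u|\le R\}$ and $0$ outside $\{|u|\le2R\}$, where $R\ge1$. By Lemma~\ref{lem:compare}(a,b), inserting $\chi(U_t)$ changes $\E[\varphi p]$ by $O(e^{-cR^2})$. On the support of $\chi$ we have $|W_t/w_t-1|\le e^{CR^2}|\log W_t-\log w_t|$. Lemma~\ref{lem:compare}(c) then gives
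\[
\E[\varphi\chi p]=\langle f\circ\Psi,p\rangle+O(e^{CR^2}d^{-1/2}),
\qquad f(\xi)=\E_{y\sim N(0,I_k)}(\varphi\chi W_t)(y,\xi),
\]
and $\|f\|_{C^2}\le e^{CR^2}$. For $\operatorname{wt}(\mathbf n)=j$, the coefficient of $H_{\mathbf n}$ in $f$ is $\E_{\mathcal N_t}[\varphi H_{\mathbf n}]+O(e^{-cR^2})$.

A Hermite product of weight $j$ is either a single coordinate $\xi_{il}$ with $q_i=j$, or a function of the coordinates with $q_i<j$. In the second case $\E_{\mathcal N_t}[\varphi H_{\mathbf n}]=0$, because the centered Gaussian $\varphi$ is independent of those coordinates. Now apply \eqref{eq:transfer} with $R^2=\eta\log d$, for a small constant $\eta>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit} (Exact High-Dimensional Limit)}

\begin{proof}
Take $T$ larger than the time of interest, and fix $M\ge\max(4Q+3,\max_iq_i)$. Write
\[
h=\bar h+g+h^{>},\qquad g=g_\Fa+g_\Sl,
\]
where $g_\Fa$, $g_\Sl$ and $h^>$ have harmonic degrees in $[0,Q)$, $[Q,M]$ and $(M,\infty)$ respectively. At time zero, $g_\Sl=h^>=0$ and $\|g_\Fa\|\le C$. With $\alpha_j=\alpha\kappa_j$, the head equation reads
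\begin{equation}\label{eq:head}
\langle\dot h,p\rangle=\alpha_j\E[\rho\cdot p(z)],\qquad p\in V_j^k .
\end{equation}
For $j\le Q$, Lemma~\ref{lem:leak} applies to each component of $\bar\rho$, because $r_\Fa=0$. For $Q<j\le M$, we have $\alpha_j=O(1/d)$ by \eqref{eq:spectrum}. Hence there is $c_*\in(0,1/2]$ such that $\alpha_j^{-1}=O(d^{-2c_*})$ for $j<Q$ and, for $p\in V_j^k$,
\begin{equation}\label{eq:consistent}
\begin{aligned}
\E[\bar\rho\cdot p(\bar z)]&=\alpha_j^{-1}\langle\dot{\bar h},p\rangle+O(d^{-c_*})\|p\|&&(j<Q),\\
\alpha_j\E[\bar\rho\cdot p(\bar z)]&=\langle\dot{\bar h},p\rangle+O(d^{-c_*})\|p\|&&(Q\le j\le M).
\end{aligned}
\end{equation}
Define
\[
\mathcal E_t^2=d^{-2c_*}+\int_0^t\big(\|g\|^2+\E|\rho-\bar\rho|^2+\E|y-y_0|^2\big)ds .
\]
Let $T_*\le T$ be the largest time up to which $\mathcal E_t\le d^{-c_*/2}$ and $\|h^>\|_\K\le d^{-1/2}$. Steps 1--3 concern $t\le T_*$ and large $d$.

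\textbf{Step 1: views and codes.} We claim that
\begin{equation}\label{eq:path}
\delta_t:=|z_t-\bar z_t|+|y_t-y_0|=\tO(\mathcal E_t).
\end{equation}
Put $G=g^*(\bar z)$ and $\Theta=h(z)-\bar h(\bar z)=(y-y_0)-(\rho-\bar\rho)$. Define
\begin{gather*}
\eta=d^{-1/2}+(\E|\rho-\bar\rho|^2)^{1/2}+(\E|y-y_0|^2)^{1/2},\\
\phi=(1+|U_0|)(G+\eta)+G^2+|\E_x\bar h(\bar z)-(a^\top m)y_0| .
\end{gather*}
Lemmas~\ref{lem:frame} and~\ref{lem:compare} and Minkowski's inequality give $\Phi:=\int_0^t\phi\,ds=\tO(\mathcal E_t)$.

Suppose $\delta\le1$. By Lemma~\ref{lem:frame} and \eqref{eq:rkhs},
\[
J_h(z)=J_{\bar h}(\bar z)+O(G+d^{-1/2}),\qquad
\rho=\bar\rho+O(\delta+G+d^{-1/2}).
\]
Lemma~\ref{lem:compare}(d) gives $|\E h(z)|\le C\eta$ and $S=(a^\top m)I+O(\eta)$. Substituting in \eqref{eq:flow}, we obtain
\begin{equation}\label{eq:pointwise}
|\dot z-\dot{\bar z}|+|\Theta|\le C(\delta+\phi),\qquad
|\dot y|\le C\big(|y-y_0|+\E_x|\Theta|+\E_x\phi\big).
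\end{equation}

Call a view \emph{good} if $\Phi\le d^{-c_*/4}$. By Markov's inequality, bad views are negligible. By \eqref{eq:crude}, $T|\Theta|\le d^{C_0}$ for some constant $C_0$. Set $\Phi'=\Phi+d^{C_0}\mathbf 1_{\rm bad}=\tO(\mathcal E_t)$. Call an image good if $\E_x\Phi'\le d^{-c_*/4}$. Bad images are also negligible.

Fix a good image and $s\le t$. As long as all of its good views have $\delta\le1$, \eqref{eq:pointwise} gives, for each of them,
\[
\delta_s\le C\int_0^s\big(\delta+\E_x[\mathbf 1_{\rm good}\delta]\big)\,ds'+C(\Phi+\E_x\Phi').
\]
Apply Gronwall's inequality first to $\E_x[\mathbf 1_{\rm good}\delta]$ and then to $\delta$. It yields $\delta_s\le C(\Phi+\E_x\Phi')\le Cd^{-c_*/4}$. The velocities are bounded uniformly over the views of one image, so by continuity this estimate persists up to time $t$. On the remaining negligible event, $\delta\le d^C+C|y_0|$. This proves \eqref{eq:path}.

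\textbf{Step 2: the head in degrees at most $M$.} By \eqref{eq:path} and Lemmas~\ref{lem:frame} and~\ref{lem:compare}(b), for $p$ of bounded degree,
\begin{equation}\label{eq:perturb}
p(z)-p(\bar z)=\tO(\mathcal E_t\|p\|),\qquad
\rho-\bar\rho=-g(\bar z)+\tO\big(\mathcal E_t(1+\|g\|)\big).
\end{equation}
The event $\{\delta>1\}$ is harmless here: it is negligible, and \eqref{eq:crude} and $\sup|p|\le d^C\|p\|$ give polynomial bounds on it. Consequently,
\[
\E[\rho\cdot p(z)]=\E[\bar\rho\cdot p(\bar z)]-\E[g(\bar z)\cdot p(\bar z)]
+O\big(\mathcal E_t(1+\|g\|)\|p\|\big).
\]
Insert this in \eqref{eq:head} and subtract \eqref{eq:consistent}. In degrees $Q$ to $M$ the rates are bounded, so $\|\dot g_\Sl\|\le C(\|g\|+\mathcal E_t)$. Integration gives $\|g_\Sl\|\le C\mathcal E_t$.

For the fast degrees, test against the components $g_j\in V_j^k$ of $g_\Fa$ and sum. The lower bound in Lemma~\ref{lem:compare}(b) and the fact that $\mathcal E_t=o(1)$ give
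\[
\frac d{dt}\sum_{j<Q}\frac{\|g_j\|^2}{2\alpha_j}
\le-c\|g_\Fa\|^2+C\mathcal E_t(1+\|g_\Fa\|)\|g_\Fa\|
\le-\frac c2\|g_\Fa\|^2+C\mathcal E_t^2 .
\]
The sum on the left is nonnegative and starts at $O(d^{-2c_*})$. Thus $\int_0^t\|g_\Fa\|^2ds\le Cd^{-2c_*}+C\int_0^t\mathcal E_s^2ds$. Together with \eqref{eq:path} and \eqref{eq:perturb}, this gives
\[
\mathcal E_t^2\le Cd^{-2c_*}+C\int_0^t\mathcal E_s^2\,ds .
\]
By Gronwall's inequality, $\mathcal E_t\le Cd^{-c_*}$.

\textbf{Step 3: the head in degrees above $M$.} The monomials $(z\cdot z'/d)^q$ with $q\le M$ have no component in degrees above $M$. So the part of the kernel in those degrees is dominated, as a positive semidefinite kernel, by $\sum_{q>M}c_q(z\cdot z'/d)^q$. With $(z',\rho')$ an independent copy of $(z,\rho)$,
\[
\|\dot h^>\|_\K^2\le\alpha^2\,\E\Big[\rho\cdot\rho'\sum_{q>M}c_q(z\cdot z'/d)^q\Big]
\le C\alpha^2\big(\E|z\cdot z'/d|^{2M+2}\big)^{1/2}.
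\]
Since $|z-z_0|\le\delta+C|U_0|=\tO(1)$, we have $z\cdot z'=z_0\cdot z_0'+\tO(\sqrt d)=\tO(\sqrt d)$. If $\deg\kappa\le M$, then $h^>\equiv0$. Otherwise $c_Q>0$, so $\alpha\le Cd^Q$, and the last display is at most $Cd^{2Q-(M+1)/2}\le Cd^{-2}$. Hence $\|h^>\|_\K\le C/d$.

Both conditions defining $T_*$ have been strictly improved. Therefore $T_*=T$ and $\mathcal E_T=O(d^{-c_*})$.

\textbf{Step 4: the five conclusions.}

\emph{Loss.} The vector $U_0$ has exactly the second moments of $\mathcal N_0$. By Lemma~\ref{lem:compare}(c), those of $U_t$ converge to those of $\mathcal N_t$, so $\E|\bar\rho|^2\to k\ell$ uniformly in $t$. Since $\mathcal E_T\to0$, we get $\mathcal L\to\frac k2\ell$ in $L^1[0,T]$. The function $\mathcal L$ is monotone and $\ell$ is continuous, so convergence holds at each $t\in(0,T)$. The claim on $y_t$ is contained in \eqref{eq:path}.

\emph{Probes.} Under $\mathcal N_t$, let $\varphi$ be the residual of the linear regression of $y$ on the coordinates with $q_i\le j$. Then $\varphi(U_t)$ differs from $y_0$ by a polynomial in $\bar z_t$ of degree at most $j$, and $\E|\varphi(U_t)|^2\to k(1-R_j^2)$. Lemmas~\ref{lem:leak} and~\ref{lem:compare}(b) show that the projection of $\varphi(U_t)$ onto all such polynomials tends to zero. This proves the claim for probes of $\bar z_t$. By \eqref{eq:perturb} and Lemma~\ref{lem:compare}(b), $\E|p(z_t)-p(\bar z_t)|^2=o(1)\,\E|p(\bar z_t)|^2$ uniformly in $p$. So the claim transfers to $z_t$.

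\emph{Conditioning.} Outside a negligible event, $J_h(z)-J_{\bar h}(\bar z)$ and each $\nabla^2h_l(z)$ have operator norm $O(G+d^{-1/2})$. Also $J_{\bar h}J_{\bar h}^\top=(a^\top Da)I_k+\tO(d^{-1/2})$ at $\bar z$. The claim follows from $\int_0^T\E G^2ds\to0$, $\E|\rho|^2\le C$ and \eqref{eq:crude}.

\emph{Distribution.} If $\Sigma(t)=I$, then $\E_{y\sim N(0,I_k)}W_t(y,\xi)=1$ for every $\xi$. So $W_t(y,\Psi(z))\,d\pi$ is a probability measure with $z$-marginal $\sigma$. Its total variation distance from $w_t\,d\pi$ is
\[
\E(1-W_t/w_t)_+\le\E|\log w_t-\log W_t|\to0 .
\]
Finally, $\E|z_t-\bar z_t|\to0$.

\emph{Linear features.} We have $v\cdot\dot{\bar z}=\sum_{i,l}a_i\bar\rho_l\,v\cdot\nabla\psi_{il}$. If $q_i\ge2$, then $v\cdot\nabla\psi_{il}$ is $Cd^{-1/2}$-Lipschitz and has $\sigma$-mean $\lambda_1\langle v\cdot z,\psi_{il}\rangle=0$. By concentration and Lemma~\ref{lem:compare}(b), it is $\tO(d^{-1/2})$ at $\bar z$, uniformly over unit $v$. If $q_i=1$, then $|\nabla\psi_{il}|\le1$. Integrate in time, and use $\E\bar\rho_l^2\to\ell$ and \eqref{eq:path}.
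\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse} (Reverse Diffusion)}

\begin{proof}
Since $\beta_Q=0$, the vector $a_\Sl$ is constant. Differentiate $a_\Fa=m_\Fa-\Sigma_{\Fa\Sl}a_\Sl$, using $\dot\Sigma_{\Fa\Sl}=(Da)_\Fa r_\Sl^\top$ and $r_\Fa=0$:
\[
\dot a_\Fa=(1-a^\top m-a^\top r)(Da)_\Fa=\ell\,(Da)_\Fa .
\]
As $a_\Fa(0)=m^0_\Fa$, this proves \eqref{eq:reverse}. If $a_\Sl=0$, then $m_\Fa=a_\Fa$ and
\[
\dot\theta=\ell=1-\sum_{q_i<Q}(m_i^0)^2e^{2q_i\theta}.
\]
The right side is positive at $\theta=0$ and has strictly negative derivative. So $\theta$ increases exponentially fast to $\theta_*$. For $j<Q$ we have $\Sigma_{\le j}=I$, which gives the probe scores. If all modes are fast, then $\Sigma=\Sigma_{\Fa\Fa}=I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select} (Degree Selection)}

\begin{proof}
In this proof constants do not depend on $\epsilon$ or on a time horizon. Modes above $Q$ have $a_i\equiv0$ and do not affect the others, so we drop them. Write $\beta=\beta_Q$. The state
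\[
X=(m_1,\dots,m_Q,\ a_Q,\ \Sigma_{\Fa Q},\ \Sigma_{QQ}-1)
\]
solves a polynomial ODE $\dot X=AX+O(|X|^2)$, with $X(0)=\epsilon X_0$. The nonzero rows of the linear part are
\[
\dot m_q=q\,m_q\quad(q<Q),\qquad
\dot m_Q=Qa_Q,\qquad \dot a_Q=\beta(m_Q-a_Q).
\]

\textbf{The dominant mode.} The last block has characteristic polynomial $\gamma^2+\beta\gamma-\beta Q$. Its value is $Q^2>0$ at $\gamma=Q$ and $(Q-1)^2-\beta$ at $\gamma=Q-1$. If $\beta>(Q-1)^2$, its larger root lies in $(Q-1,Q)$, and $q^*=Q$. If $\beta<(Q-1)^2$, both roots are below $Q-1$, and $q^*=Q-1$. In both cases $A$ has a simple, strictly dominant eigenvalue $\gamma>0$, which belongs to mode $q^*$. The spectral projection $X_+$ of $X_0$ onto its eigenline is nonzero. This is clear for $q^*=Q-1$. For $q^*=Q$ it holds because $(b_Q,0)$ is not an eigenvector of the last block.

Let $X^\parallel$ be $m_{Q-1}$ if $q^*=Q-1$, and $(m_Q,a_Q,\Sigma_{QQ}-1)$ if $q^*=Q$. Let $X^\perp$ collect the other coordinates. On $\{X^\perp=0\}$, both $a$ and $r$ are supported on mode $q^*$, so this subspace is invariant under \eqref{eq:ode}. On bounded sets it follows that
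\begin{equation}\label{eq:perp}
\dot X^\perp=(A^\perp+O(|X|))X^\perp,\qquad |a_q|\le C|X^\perp|\quad(q\ne q^*),
\end{equation}
where $\|e^{tA^\perp}\|_{\rm op}\le Ce^{\gamma't}$ for some $\gamma'\in(0,\gamma)$.

\textbf{Escape.} Fix a small $\eta>0$, and define $t_\epsilon$ by $\epsilon e^{\gamma t_\epsilon}=\eta$. Since $\|e^{tA}\|_{\rm op}\le Ce^{\gamma t}$, variation of constants and a continuity argument give
\[
X(t)=\epsilon e^{tA}X_0+O(\epsilon^2e^{2\gamma t}),\qquad t\le t_\epsilon .
\]
Hence $\int_0^{t_\epsilon}|X|\,dt\le C\eta$, and $X(t_\epsilon)=\eta X_++O(\eta^2)+o(1)$ as $\epsilon\to0$. By \eqref{eq:perp} and Gronwall's inequality,
\begin{equation}\label{eq:perpsmall}
|X^\perp(t)|\le C\epsilon e^{\gamma't}\quad(t\le t_\epsilon),
\qquad\text{and}\qquad \epsilon e^{\gamma't_\epsilon}\to0 .
\end{equation}
Near the origin, $\ell=1-\sum_{q<Q}m_q^2-2a_Qm_Q+a_Q^2+O(|X|^3)$. The quadratic part is negative at $X_+$. When $q^*=Q$, this is because $m_Q=(Q/\gamma)a_Q$ on the eigenline and $\gamma<Q$. So, for a fixed small $\eta$ and all small $\epsilon$, we have $\ell(t_\epsilon)\le1-c$.

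\textbf{Convergence.} For $t\ge t_\epsilon$, monotonicity of $\ell$ and the triangle inequality in the Gaussian model give $\sqrt{a^\top\Sigma a}\ge1-\sqrt\ell\ge c$. If $\beta>0$, then $\Sigma_{QQ}=1+Qa_Q^2/\beta$, as both sides have the same derivative and initial value. If $\beta=0$, then $a_Q\equiv0$ and $\Sigma_{QQ}=1$. In both cases
\[
a^\top\Sigma a\le|a|^2\operatorname{tr}\Sigma\le C|a|^2(1+|a|^2),
\]
so $|a|\ge c$. By \eqref{eq:dissipation}, $\ell(t_\epsilon+s)\le e^{-cs}$.

Apply Cauchy--Schwarz on unit time intervals to the inequality in \eqref{eq:dissipation}. The path $(\xi,a_Q)$, with $\xi$ measured in $L^2$, has length at most $Ce^{-cs}$ after time $t_\epsilon+s$. Thus $X$ is bounded and $|X(t_\epsilon+s)-X(\infty)|\le Ce^{-cs}$, uniformly in $\epsilon$. By \eqref{eq:perp} and \eqref{eq:perpsmall}, $X^\perp(t_\epsilon+s)\to0$ as $\epsilon\to0$, uniformly for bounded $s$. Combining these facts,
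\begin{equation}\label{eq:uniform}
\sup_{t\ge0}|X^\perp(t)|\to0\qquad(\epsilon\to0).
\end{equation}

\textbf{Probe scores.} For $j\ge Q$, we have $R_j^2(t)\ge1-\ell(t)\to1$. For $j<Q$, the score $R_j^2=\sum_{q\le j}m_q^2$ converges as $t\to\infty$. If $j<q^*$, its limit tends to zero by \eqref{eq:uniform}. It remains to treat $j=q^*=Q-1$. In that case $\ell(\infty)=0$ and \eqref{eq:uniform} force $m_{q^*}(\infty)^2\to1$ and $a_{q^*}(\infty)^2\to1$. The other coordinates of $a$ tend to zero, so $a^\top Da\to q^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random} (Random Initial Heads)}

\begin{proof}
Since $a_\Sl$ is constant, $a^\top Da\ge\nu$, and \eqref{eq:dissipation} gives the decay of $\ell$. At time zero,
\[
\ell(0)=1-|m^0_\Fa|^2-2a_\Sl^\top m_\Sl^0+|a_\Sl|^2\le(1+\sqrt\nu)^2 .
\]
Hence $\theta(\infty)\le\Lambda/2$ and $\int_0^\infty\sqrt\ell\,dt\le\Lambda$.

If $Q\ge2$, the linear modes are fast. For each of them, \eqref{eq:reverse} gives
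\begin{equation}\label{eq:linearwork}
\int_0^\infty|a_i|\sqrt\ell\,dt\le\Lambda e^{\Lambda/2}|m_i^0| .
\end{equation}
Since $|1-a^\top m|=|\E\varrho y|\le\sqrt\ell$, we have $|\dot m_i|\le|a_i|\sqrt\ell$ for these modes. Part~1 follows from $R_1^2=\sum_{q_i=1}m_i^2$.

If $Q=1$, then $a\equiv a^0$ and $\varrho_t=e^{-\nu t}\varrho_0$. So $\xi_t\to\xi_0+Da^0\varrho_0/\nu$ in $L^2$. With $m^0=0$ this gives $m(\infty)=Da^0/\nu$, and $\Sigma$ stays bounded. Part~2 follows from $R_1^2\ge m_i^2/\Sigma_{ii}$ for any linear mode $i$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shield} (Total Shielding)}

\begin{proof}
By part~5 of Theorem~\ref{thm:limit}, it suffices to show that $\int_0^\infty|a_i|\sqrt\ell\,dt\to0$ for each linear mode. In Theorem~\ref{thm:random} this is \eqref{eq:linearwork}. In Theorem~\ref{thm:select}, we have $|a_1|\le C|X^\perp|$. The integral up to $t_\epsilon$ tends to zero by \eqref{eq:perpsmall}. The rest tends to zero by \eqref{eq:uniform} and the uniform exponential decay of $\ell$.

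For the last claim, suppose that $\E|v\cdot(z_t-z_0)|^2\le\eta^2|v|^2$ for all $v$, with $\eta<1$. The vector $z_0$ is centered with identity covariance. So each affine function of $z_0$ with unit second moment is within $L^2$ distance $\eta$ of an affine function of $z_t$. The converse holds with $\eta/(1-\eta)$. The orthogonal projections onto these two spaces therefore differ by $O(\eta)$ in operator norm, and so do the least-squares risks of any label of unit variance.
\end{proof}

\end{document}
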